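# A short derivation of the dTRAM maximum-likelihood equations by matching transition counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Wu, Mey, Rosta and Noé that the self-consistent equations of the discrete transition-based reweighting analysis method (dTRAM) yield the maximum-likelihood estimator. The equations say that the observed transition counts have the same sufficient statistics as a set of noise-free counts of the fitted model. If such counts exist, the model is optimal by Gibbs' inequality. If they do not, the least-squares mismatch gives an explicit better model. The proof needs no Lagrangian, duality theorem or saddle-point argument. It treats all thermodynamic states at once and allows any pattern of zero counts. Asymptotic correctness and the reductions to the weighted histogram analysis method (WHAM) and to reversible Markov state models follow in a few lines each.

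## I. Introduction

A molecular simulation may cross its important energy barriers only a few times. Data are therefore often collected at several temperatures or bias potentials, and must then be combined into one estimate of the equilibrium distribution.

WHAM [1,2] combines such data by treating the samples as independent draws from equilibrium. Reversible Markov state models [3,4] use transition counts and do not need global equilibrium, but they describe one thermodynamic state. Wu and Noé [5] formulated a likelihood that couples reversible models at several thermodynamic states, and proved that its maximizer is consistent.

The main result of Wu, Mey, Rosta and Noé [6] characterizes this maximizer by the dTRAM equations. Their proof fixes the equilibrium distribution, introduces two families of Lagrange multipliers, applies strong duality and eliminates one family. It then frees the equilibrium distribution, changes variables to obtain a convex–concave function, and differentiates at a saddle point. Trendelkamp-Schroer, Wu and Noé [7] follow the same route and make the sign constraints on the multipliers explicit.

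The shortest earlier calculation we know is in Sec. III C of Ref. [8]. It removes detailed balance by substitution, so that one family of multipliers suffices. It treats a single thermodynamic state, however, and so does not give the equation that couples different states. It also sets the sign constraints aside while differentiating, and deals with boundary cases and global optimality separately. The later TRAM [9] and DHAMed [10] estimators use related but different likelihoods.

Here we prove the full result of Ref. [6] from one product identity and one perturbation. Both adapt classical ideas. The identity is the moment-matching argument for exponential families [11,12], written in the symmetric flux variables of Refs. [3,4]. Wolfer and Watanabe [13] describe the exponential-family structure of reversible chains. The perturbation follows the least-squares proof of Farkas' lemma [14]. The delicate step of that proof, the existence of a least-squares minimizer, is immediate in our setting. We assume none of these results, and the proofs in Appendix A are self-contained.

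## II. Discrete TRAM as count matching

### A. Models and likelihood

Let $i,j\in\{1,\dots,n\}$ index configuration states, and let the superscript $k\in\{1,\dots,K\}$ index thermodynamic states. We are given bias factors $\gamma_i^k>0$ and transition counts $c_{ij}^k\ge0$, which need not be integers.

A *model* $(\pi,P)$ consists of a strictly positive probability vector $\pi$ and row-stochastic matrices $P^k=(p_{ij}^k)$ that satisfy detailed balance:

$$
w_i^kp_{ij}^k=w_j^kp_{ji}^k,\qquad w_i^k:=\gamma_i^k\pi_i. \tag{1}
$$

With the convention $0^0=1$, its likelihood is

$$
L_c(P)=\prod_{k,i,j}(p_{ij}^k)^{c_{ij}^k}. \tag{2}
$$

A model is *optimal* if it maximizes $L_c$ over all models. The biased equilibrium distributions are $\pi_i^k=f^kw_i^k$, where $f^k=1/\sum_iw_i^k$. The choice $p_{ij}^k=\pi_j^k$ gives a model with positive entries, so every optimal model has $L_c>0$.

We will use two statistics of the counts:

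$$
s_{ij}^k=c_{ij}^k+c_{ji}^k,\qquad N_i=\sum_{k,j}c_{ij}^k. \tag{3}
$$

### B. Self-consistent equations and their matching form

The dTRAM equations for $\pi$ and auxiliary numbers $v_i^k\ge0$ are

$$
\sum_{k,j}\frac{s_{ij}^k\,w_i^kv_j^k}{w_i^kv_j^k+w_j^kv_i^k}=\sum_{k,j}c_{ji}^k\qquad\text{for all }i, \tag{4}
$$

$$
\sum_{j}\frac{s_{ij}^k\,w_j^k}{w_i^kv_j^k+w_j^kv_i^k}=1\qquad\text{for all }i,k. \tag{5}
$$

The transition matrices belonging to a solution are

$$
p_{ij}^k=\frac{s_{ij}^k\,w_j^k}{w_i^kv_j^k+w_j^kv_i^k}. \tag{6}
$$

When all $v_i^k>0$, these formulas are read literally, as in Ref. [6]. This is always the case if all $c_{ii}^k>0$. To cover arbitrary counts we use the following conventions, which agree with the boundary treatment in Refs. [7,8].

- A fraction with $s_{ij}^k=0$ is zero. Every other denominator must be nonzero.
- If $v_i^k=0$, then (5) is relaxed to "$\le1$", and the missing probability in that row is assigned to $p_{ii}^k$.

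Section III shows that the relaxation is necessary.

**Theorem 1** (Wu, Mey, Rosta and Noé). *If $(\pi,P)$ is optimal, then there is $v\ge0$ such that $(\pi,v)$ solves (4)–(5), and (6) holds wherever its denominator is nonzero. Conversely, every solution $(\pi,v)$ of (4)–(5), with $\pi$ a positive probability vector and $v\ge0$, defines an optimal model through (6).*

The proof uses an equivalent form of the equations. We say that $v\ge0$ *matches* a model to the data if

$$
v_i^kp_{ij}^k+v_j^kp_{ji}^k=s_{ij}^k\qquad\text{for all }i,j,k, \tag{7}
$$

$$
\sum_kv_i^k=N_i\qquad\text{for all }i. \tag{8}
$$

If state $i$ were left $v_i^k$ times at thermodynamic state $k$, the expected counts would be $v_i^kp_{ij}^k$. Conditions (7)–(8) say that these noise-free counts have the same statistics (3) as the data.

Appendices A.2 and A.3 show that a model is optimal exactly when it can be matched. Appendix A.4 converts (7)–(8) into (4)–(6).

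### C. The limit of abundant data

Let $(\bar\pi,\bar P)$ be the true model, and let $m_i^k\ge0$ describe how often each state is sampled at each thermodynamic state. No relation between $m$ and $\bar\pi$ is assumed. Put $\bar c_{ij}^k=m_i^k\bar p_{ij}^k$, and call $i$ and $j$ *linked* if $\bar c_{ij}^k\bar c_{ji}^k>0$ for some $k$.

**Theorem 2.** *For the counts $\bar c$, the pair $(\bar\pi,m)$ solves the dTRAM equations.*

*Suppose also that the links connect all states. Consider a sequence of count arrays that vanish wherever $\bar P$ does and that converge to $\bar c$ after division by positive scalars. Then the dTRAM equations eventually have solutions. For any choice of solutions, $\pi\to\bar\pi$, and $p_{ij}^k\to\bar p_{ij}^k$ whenever $m_i^k>0$.*

The first assertion is the one verified in Appendix A.4 of Ref. [6]. The second makes precise the convergence inferred there; compare Theorem 3.8 in the arXiv version of Ref. [5]. Some connectivity assumption is needed, since transition counts cannot fix the relative weight of two sets of states that never exchange. Only the counts enter the statement, so it applies to long trajectories and to many short ones.

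### D. Recovering WHAM

Let $H_j^k$ be the histogram counts and $H^k=\sum_jH_j^k$. Reference [6] represents independent sampling by $p_{ij}^k=\pi_j^k$ and $c_{ij}^k=\pi_i^kH_j^k$. Then (7) holds exactly when $v_i^k=H_i^k$, and (8) becomes the WHAM equation

$$
\sum_kH_i^k=\pi_i\sum_kH^kf^k\gamma_i^k .
$$

### E. Recovering the reversible Markov state model

For $K=1$ and $\gamma_i=1$, condition (8) reads $v_i=N_i$. Equation (6) then gives the reversible estimator of Refs. [3,4]:

$$
\pi_ip_{ij}=\frac{c_{ij}+c_{ji}}{N_i/\pi_i+N_j/\pi_j}.
$$

## III. Illustrative example

Take $n=K=2$, all $\gamma_i^k=1$, and the count matrices

$$
C^1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad C^2=\begin{pmatrix}1&0\\1&0\end{pmatrix}.
$$

The model with $\pi=(\tfrac12,\tfrac12)$ and all $p_{ij}^k=\tfrac12$ is matched by $v^1=(2,2)$ and $v^2=(2,0)$, so it is optimal. The observed row totals are $(3,1)$ and $(1,1)$. Matching redistributes them between the thermodynamic states and preserves their sum $(4,2)$.

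By Eq. (10) below, every optimal model has the same $P^1$, and hence the same $\pi$. Write $v^2=(x,y)$. Without the relaxation, the two equations (5) for $k=2$ would be

$$
\frac1x+\frac1{x+y}=1,\qquad \frac1{x+y}=1,
$$

which have no solution. The boundary convention is thus needed even when every state has an observed outgoing transition in every simulation.

## IV. Conclusions

The dTRAM equations express the equality of two sets of sufficient statistics. In this form the nonlinear equation (4) becomes the linear rule (8), and the multipliers of Ref. [6] become effective numbers of visits. The diagonal case of (7) gives $v_i^k=c_{ii}^k/p_{ii}^k$ whenever $p_{ii}^k>0$.

The proof also gives the exact likelihood loss of any competing model, Eq. (10). Since Appendix A.3 uses only small perturbations, it shows as well that every local maximum with positive likelihood is global. We make no claim about the convergence of the fixed-point iteration proposed in Ref. [6].

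## Appendix A: Derivation and proofs

### A.1 Gibbs' inequality

For probability vectors $p$ and $q$, the bound $\ln x\ge1-1/x$ gives

$$
\mathrm{KL}(p\,\|\,q):=\sum_{j:\,p_j>0}p_j\ln\frac{p_j}{q_j}\ \ge\sum_{j:\,p_j>0}(p_j-q_j)\ \ge\ 0 .
$$

The value $+\infty$ is allowed. Since the bound is strict for $x\ne1$, the divergence vanishes only when $p=q$.

### A.2 A matched model is optimal

For any model $(\rho,Q)$, the flux $x_{ij}^k=\gamma_i^k\rho_iq_{ij}^k$ is symmetric in $i$ and $j$. Hence

$$
L_c(Q)=\prod_{k,i,j}(\gamma_i^k)^{-c_{ij}^k}\;\prod_{k,i,j}(x_{ij}^k)^{s_{ij}^k/2}\;\prod_i\rho_i^{-N_i}. \tag{9}
$$

The first product does not depend on the model. Two count arrays with the same statistics (3) therefore have the same likelihood function, up to a positive constant factor.

If $v$ matches $(\pi,P)$, this applies to $c$ and the array $d_{ij}^k=v_i^kp_{ij}^k$. Clearly $L_d(P)>0$. Writing $p_i^k$ and $q_i^k$ for the $i$th rows, we obtain

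$$
\ln\frac{L_c(P)}{L_c(Q)}=\ln\frac{L_d(P)}{L_d(Q)}=\sum_{k,i:\,v_i^k>0}v_i^k\,\mathrm{KL}(p_i^k\,\|\,q_i^k)\ \ge\ 0. \tag{10}
$$

So $(\pi,P)$ is optimal. ∎

### A.3 An optimal model can be matched

Let $(\pi,P)$ be optimal. Consider the residuals of (7)–(8),

$$
a_{ij}^k=s_{ij}^k-v_i^kp_{ij}^k-v_j^kp_{ji}^k,\qquad b_i=N_i-\sum_kv_i^k,
$$

and choose $v\ge0$ to minimize

$$
R=\tfrac12\sum_{k,i,j}(a_{ij}^k)^2+\sum_i(b_i)^2 .
$$

A minimizer exists, because the last sum tends to infinity as $\|v\|\to\infty$ with $v\ge0$. We must show that $R=0$.

Since $a_{ij}^k=a_{ji}^k$, minimality in the variable $v_i^k$ gives

$$
-\frac12\frac{\partial R}{\partial v_i^k}=\sum_jp_{ij}^k(a_{ij}^k+b_i)\le0,\qquad\text{with equality if }v_i^k>0. \tag{11}
$$

Using first the equality case and then the symmetry of $a$, we find

$$
\sum_{k,i,j}c_{ij}^k(a_{ij}^k+b_i)=\sum_{k,i,j}(c_{ij}^k-v_i^kp_{ij}^k)(a_{ij}^k+b_i)=R. \tag{12}
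$$

For small $t>0$, define a positive probability vector $\rho$ and nonnegative matrices $Q^k$ by

$$
\rho_i\propto\pi_i(1-tb_i),\qquad q_{ij}^k=p_{ij}^k\,\frac{1+ta_{ij}^k}{1-tb_i}.
$$

They satisfy detailed balance, because $\gamma_i^k\rho_iq_{ij}^k\propto w_i^kp_{ij}^k(1+ta_{ij}^k)$ is symmetric. By (11), $\sum_jp_{ij}^k(1+ta_{ij}^k)\le1-tb_i$, so every row of $Q^k$ sums to at most one. Add each row's deficit to its diagonal entry. This preserves detailed balance and cannot lower the likelihood. The result is a model, and by optimality and (12),

$$
0\ \ge\ \ln\frac{L_c(Q)}{L_c(P)}\ \ge\ \sum_{k,i,j}c_{ij}^k\ln\frac{1+ta_{ij}^k}{1-tb_i}=tR+O(t^2).
$$

Dividing by $t$ and letting $t\to0$ gives $R=0$. ∎

### A.4 From matching to the dTRAM equations

Multiplying (7) by $w_j^k$ and using (1) puts it in the equivalent form

$$
p_{ij}^k\,(w_i^kv_j^k+w_j^kv_i^k)=s_{ij}^k\,w_j^k. \tag{13}
$$

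Suppose that a model and $v\ge0$ satisfy (7). Then (6) holds wherever its denominator is nonzero, which includes all entries with $s_{ij}^k>0$. For these entries the summands of (5) and (4) are $p_{ij}^k$ and $v_j^kp_{ji}^k$, respectively. For the other entries, (7) forces $v_i^kp_{ij}^k=v_j^kp_{ji}^k=0$.

Thus (5), with its relaxation when $v_i^k=0$, follows from $\sum_jp_{ij}^k=1$. The left side of (4) equals

$$
\sum_{k,j}v_j^kp_{ji}^k=\sum_{k,j}(s_{ij}^k-v_i^kp_{ij}^k)=\sum_{k,j}c_{ji}^k+\Big(N_i-\sum_kv_i^k\Big).
$$

So, given (7), equation (4) is equivalent to (8). Together with A.3, this proves the first half of Theorem 1.

Conversely, let $(\pi,v)$ solve (4)–(5). The matrices (6) are stochastic by (5), and they satisfy (1) and (13) by inspection. Completing a diagonal entry does not affect (13), since this is done only where $v_i^k=0$. Hence (7) holds, and (4) gives (8). The model is optimal by A.2, which completes the proof of Theorem 1. ∎

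### A.5 Asymptotic correctness

For the counts $\bar c$, the choice $v=m$ matches the true model by definition. By A.4, this proves the first assertion of Theorem 2.

For the second, Theorem 1 lets us argue with optimal models. Rescaling the counts does not change these, so assume $c\to\bar c$. Along a link we will use detailed balance in the form

$$
\frac{\pi_i}{\pi_j}=\frac{\gamma_j^kp_{ji}^k}{\gamma_i^kp_{ij}^k}. \tag{14}
$$

*Existence.* Eventually $c_{ij}^k>0$ wherever $\bar c_{ij}^k>0$. Fix such a $c$, and consider the models with $L_c(P)\ge L_c(\bar P)>0$. Every factor in (2) is at most one, so on this set the entries $p_{ij}^k$ with $c_{ij}^k>0$ are bounded away from zero. By (14) and connectivity, so are all $\pi_i$. The set is therefore compact, and the continuous function $L_c$ attains its maximum.

*Convergence.* We use the usual likelihood comparison of Wald [15]. Optimal models satisfy

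$$
\sum_{k,i,j:\ \bar c_{ij}^k>0}c_{ij}^k\ln p_{ij}^k\ \ge\ \ln L_c(P)\ \ge\ \ln L_c(\bar P)\ \longrightarrow\ \ln L_{\bar c}(\bar P).
$$

Every limit point $Q$ of their transition matrices consequently satisfies

$$
\sum_{k,i:\,m_i^k>0}m_i^k\,\mathrm{KL}(\bar p_i^k\,\|\,q_i^k)\le0 .
$$

By A.1, $q_i^k=\bar p_i^k$ whenever $m_i^k>0$. Stochastic matrices form a compact set, so these rows converge. Equation (14) then gives $\pi_i/\pi_j\to\bar\pi_i/\bar\pi_j$ along every link. Connectivity and normalization give $\pi\to\bar\pi$. ∎
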